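# Statistical Decidability Without Independent Samples

Claude

*Autonomous unpublished manuscript*

Genin and Mayo-Wilson [2020] showed that the orientation of an edge in a linear, non-Gaussian acyclic model (LiNGAM) is *statistically decidable*. Some method converges to the right orientation and, by suspending judgment when it must, keeps its chance of error below $\alpha$ at all sample sizes. No lower bound on the strength of the edge is needed. Their theorem assumes independent and identically distributed (i.i.d.) observations, as does the theory that has grown around it [Genin, 2021, Genin and Mayo-Wilson, 2024, Boeken et al., 2026]. But causal discovery is often applied to a single record of a brain, an economy or a climate, and successive entries in such a record are dependent.

The assumption looks indispensable. If dependence has unknown range, a record of any length may be unrepresentative, and one cannot even decide whether a variable is more often positive than negative (Example 1). The usual remedy is to assume a mixing rate. That is the kind of quantitative prior knowledge that decidability was meant to do without.

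We show that causal questions escape this difficulty. Consider any family of structural equation models, linear or not, with or without latent variables, in which a bounded number of independent noise terms with essentially unrestricted distributions feed continuous equations. Let each noise term be an arbitrary weakly mixing stationary process. For models with densities, we prove that **a question is decidable from a single trajectory if and only if it is decidable from i.i.d. samples and its answer depends only on the equations** (Theorem 4.1). The error bound holds for all stationary noise. Weak mixing, with no rate, is used only for convergence.

In particular, LiNGAM orientation remains decidable. There are also shrinking confidence sets, valid at every sample size, for the coefficients of a LiNGAM and for the mixing directions of a confounded one. If the noise processes have trivial tails, the entire graph can be learned progressively. The argument bears on the foundations of physics as well. Weilenmann et al. [2024] proved that non-classicality of a causal network without inputs cannot be demonstrated once the i.i.d. assumption is dropped. We show that it can be demonstrated against every *stationary* classical model, however long its memory.

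The closest earlier results concern two *observed* processes. Harris [2020] and Yuan and Shou [2024] test their independence at every sample size by shifting one against the other. Yao and Zhou [2026] use that device to study when independence can be learned. Ryabko [2017] and Yao [2026] prove impossibility results for merely ergodic processes. For LiNGAMs with serially dependent noise, Kumbasar et al. [2026] give conditions for identifiability. In an unconfounded LiNGAM one could try inverting a shift test on the residuals. With latent variables there may be no independent observables to shift.

Our proof rests instead on a recurrence inequality (Theorem 2.1): a model can imitate a distribution that its equations cannot produce only by leaving large autocorrelations at many lags. The inequality draws on the inflation technique of Navascués and Wolfe [2020] and on a counting argument that goes back to Erdős [1964]. Like those of Genin and Mayo-Wilson, our results are existence theorems. The methods are explicit, but they need enormous samples before they say anything.

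## 1 Background: Causal Models with Stationary Noise

A **mechanism with $m$ noise terms** is a measurable map $F:E_1\times\dots\times E_m\to\mathbb R^d$, where the $E_j$ are measurable spaces. A **stationary model** $M=\langle F,\mathbf e\rangle$ consists of a mechanism and processes $e_j=(e_j(t))_{t\in\mathbb Z}$, with values in $E_j$, such that

1. each $e_j$ is stationary;
2. the processes $e_1,\dots,e_m$ are mutually independent.

We observe $X(1),\dots,X(n)$, where
$$X(t)=F(e_1(t),\dots,e_m(t)).$$

Every acyclic structural equation model takes this form once its equations are solved and its latent variables are discarded. A linear model with acyclic coefficient matrix $B$ has $F(e)=(I-B)^{-1}e$. It is a LiNGAM if each $e_j(0)$ is non-Gaussian, where constants count as Gaussian. With $\ell$ confounders, whose direct effects are the columns of $\Lambda$, we have $m=d+\ell$ and $F(e)=Ae$ with $A=(I-B)^{-1}[\,I\ \ \Lambda\,]$. The definition also covers lagged effects, since $e_j(t)$ may be the entire past of another process. As $F$ may ignore some arguments, $m$ need only be an upper bound.

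Write $\mathbb P_M$ for probabilities of events concerning the trajectory, and $P_M$ for the law of the single observation $X(0)$. Write $Qg=\int g\,dQ$. Laws carry the weak topology, with closure $\mathsf{cl}$. Let $\mathcal L(F)$ be the set of laws of $F(Z_1,\dots,Z_m)$, where the $Z_j$ are independent and each takes finitely many values. For a set $\mathcal H$ of mechanisms, let $\mathcal L(\mathcal H)=\bigcup_{F\in\mathcal H}\mathcal L(F)$.

A stationary process $Z$ is **weakly mixing** if $(Z,Z')$ is ergodic, where $Z'$ is an independent copy. It is **tail-trivial** if every event in $\bigcap_n\sigma(Z(t):t\le -n)$ has probability zero or one. We use the following standard facts [Walters, 1982, Bradley, 2005]:
$$\text{i.i.d.}\ \Rightarrow\ \text{strongly mixing, at any rate}\ \Rightarrow\ \text{tail-trivial}\ \Rightarrow\ \text{weakly mixing}\ \Rightarrow\ \text{ergodic}.$$
If all the $e_j$ are weakly mixing, or all are tail-trivial, then so is $X$. A stationary hidden Markov process with a finite, irreducible, aperiodic hidden chain is strongly mixing.

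## 2 Recurrence

Fix $m$, a number $0<\epsilon<1$, and a measurable $g:\mathbb R^d\to\mathbb R^D$ with $\|g\|\le1$ everywhere. Put
$$\tau=\epsilon^4/8,\qquad k=\lceil 4m/\epsilon^2\rceil,\qquad g_t=g(X(t)),$$
$$c_N(a)=\frac1N\sum_{t=1}^N\langle g_t,g_{t+a}\rangle,\qquad \pi_N=\frac1N\,\#\{0\le a<N:\ c_N(a)\ge\tau\}.$$
Thus $\pi_N$ is the fraction of lags at which the uncentered sample autocorrelation is large. It is a function of $X(1),\dots,X(2N-1)$.

Suppose that no choice of independent noise gives $g(X)$ a small mean. The *sample* mean may still be small for an arbitrarily long time, for instance because two noise processes happen to be in phase. The next theorem says that $\pi_N$ is nevertheless unlikely to be small.

**Theorem 2.1.** *Let $F$ have $m$ noise terms, and suppose that $\|Qg\|\ge\epsilon$ for all $Q\in\mathcal L(F)$. Then, for every stationary model $M$ with mechanism $F$, every $N$ and every $\eta\ge0$,*
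$$\mathbb P_M(\pi_N\le\eta)\le\left(64\,\eta/\epsilon^6\right)^{1/k^m}.$$

*Proof of Theorem 2.1.* Give $(\mathbb R^D)^N$ the inner product $\langle u,u'\rangle=\frac1N\sum_t\langle u_t,u'_t\rangle$. Let $W_a=(g_{a+1},\dots,g_{a+N})$, so that $\|W_a\|\le1$ and $c_N(a)=\langle W_0,W_a\rangle$. Let $S_a$ be the event that $\langle W_a,W_b\rangle\ge\tau$ for at most $\eta N$ integers $b\in[a,a+N)$. We must bound the probability of $S=S_0$.

*Step 1.* We claim that, for every fixed $u$ with $\|u\|\le1$,
$$\mathbb P\big(S\text{ and }\langle W_0,u\rangle>\epsilon^2/2\big)\le16\,\eta/\epsilon^4.\tag{1}$$
Let $J$ be the random set of integers $a\in[0,N)$ for which $S_a$ occurs and $\langle W_a,u\rangle>\epsilon^2/2$. At most $\eta N|J|$ pairs $a\le b$ in $J$ have $\langle W_a,W_b\rangle\ge\tau$. Hence
$$\frac{\epsilon^4}{4}|J|^2\le\Big\|\sum_{a\in J}W_a\Big\|^2\le\tau|J|^2+2\eta N|J|.$$
So $|J|\le16\eta N/\epsilon^4$ always. By stationarity, the left side of (1) is $\mathbb E|J|/N$, which proves the claim.

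*Step 2.* Take $k$ copies $e_j^1,\dots,e_j^k$ of each noise process, with all $km$ copies independent. For $v\in\{1,\dots,k\}^m$, let
$$X^v(t)=F\big(e_1^{v_1}(t),\dots,e_m^{v_m}(t)\big).$$
Each process $X^v$ has the law of $X$. Let $W^v$ and $S^v$ be its versions of $W_0$ and $S$. For $0\le j\le m$, let $T_j$ be the intersection of the $S^v$ over all $v$ with $v_{j+1}=\dots=v_m=1$.

For $j\ge1$, condition on the copies of all the noise processes except the $j$th, and group these $v$ by the value of $v_j$. Then $T_j$ is an intersection of $k$ conditionally independent events, each with the conditional probability of $T_{j-1}$. By Jensen's inequality, $\mathbb P(T_j)\ge\mathbb P(T_{j-1})^k$. Therefore
$$\mathbb P(T_m)\ge\mathbb P(S)^{k^m}.\tag{2}$$

*Step 3.* Fix an outcome and a time $t$. The average of $g(X^v(t))$ over $v$ equals $Qg$ for some $Q\in\mathcal L(F)$: choose $Z_j$ uniformly from the list $e_j^1(t),\dots,e_j^k(t)$. That average therefore has norm at least $\epsilon$. Squaring and averaging over $t$ gives
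$$k^{-2m}\sum_{v,w}\langle W^v,W^w\rangle\ge\epsilon^2 .$$
Call $(v,w)$ *disjoint* if $v_j\ne w_j$ for all $j$. The fraction of pairs that are not disjoint is at most $m/k\le\epsilon^2/4$. Let $\rho$ be the fraction of all pairs that are disjoint and have $\langle W^v,W^w\rangle>\epsilon^2/2$. Then $\epsilon^2\le\epsilon^2/4+\epsilon^2/2+\rho$, so $\rho\ge\epsilon^2/4$ for every outcome.

If $(v,w)$ is disjoint, then $X^v$ and $X^w$ are independent, and we may apply (1) conditionally with $u=W^w$. Since $T_m\subseteq S^v$,
$$\frac{\epsilon^2}{4}\,\mathbb P(T_m)\le\mathbb E[\rho\,1_{T_m}]\le\max_{(v,w)\text{ disjoint}}\mathbb P\big(S^v\text{ and }\langle W^v,W^w\rangle>\epsilon^2/2\big)\le\frac{16\eta}{\epsilon^4}.$$
Combining this with (2) proves the theorem. □

When $g(X)$ really does have a small mean, mixing drives $\pi_N$ to zero.

**Lemma 2.1.** *Let $X$ be any stationary process for which $\bar g=\mathbb Eg_0$ satisfies $\|\bar g\|^2<\tau$.*

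*(a) If $X$ is weakly mixing, then $\mathbb E\pi_N\to0$.*

*(b) If $X$ is tail-trivial, then $\mathbb P(\pi_N\le N^{-1/2})\to1$.*

*Proof of Lemma 2.1.* Let $\kappa=\tau-\|\bar g\|^2$, and fix an integer $L\ge1$.

(a) Cut the sum defining $c_N(a)$ into blocks of length $L$. Markov's inequality and stationarity give
$$\kappa\,\mathbb E\pi_N\le\frac1N\sum_{a<N}\mathbb E\big|c_N(a)-\|\bar g\|^2\big|\le\Big(\frac1N\sum_{a<N}\mathbb E\big(c_L(a)-\|\bar g\|^2\big)^2\Big)^{1/2}+\frac{2L}N.$$
The square on the right is a finite sum of products of a bounded function of $X(1),\dots,X(L)$ with a bounded function of $X(a+1),\dots,X(a+L)$. By ergodicity, the average over $a$ of its expectation converges to the value it would have if the two blocks were independent. That value is
$$\sigma_L^2=\mathbb E\Big(\frac1L\sum_{t=1}^L\langle g(X(t)),g(X'(t))\rangle-\|\bar g\|^2\Big)^2,$$
where $X'$ is an independent copy of $X$. So $\limsup_N\mathbb E\pi_N\le\sigma_L/\kappa$. Since $(X,X')$ is ergodic, $\sigma_L\to0$.

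(b) Let $\mathcal G_t=\sigma(X(s):s\le t)$, and write $g_t=\bar g+b_t+y_t$ with $b_t=\mathbb E[g_t\mid\mathcal G_{t-L}]-\bar g$. By reverse martingale convergence, $\beta_L=\mathbb E\|b_0\|$ tends to zero as $L\to\infty$. For $L\le a<N$ we have $c_N(a)\le\|\bar g\|^2+R_N+\xi_N(a)$, where
$$R_N=\Big\|\frac1N\sum_{t=1}^Ng_t-\bar g\Big\|+\frac1N\sum_{t=1}^{2N}\|b_t\|,\qquad\xi_N(a)=\frac1N\sum_{t=1}^N\langle g_t,y_{t+a}\rangle.$$
The ergodic theorem gives $\limsup_N\mathbb ER_N\le2\beta_L$.

The $t$th summand of $\xi_N(a)$ is bounded by 2, is $\mathcal G_{t+a}$-measurable, and has conditional mean zero given $\mathcal G_{t+a-L}$. Summands at least $L$ apart are thus orthogonal, and $\mathbb E\xi_N(a)^2\le8L/N$. The expected number of $a\in[L,N)$ with $\xi_N(a)\ge\kappa/2$ is therefore at most $32L/\kappa^2$. It follows that
$$\mathbb P(\pi_N>N^{-1/2})\le\mathbb P(R_N\ge\kappa/2)+\frac{L+32L/\kappa^2}{\sqrt N}.$$
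The limit superior is at most $4\beta_L/\kappa$, and $L$ is arbitrary. □

We now let $g$ and $\epsilon$ vary. For $z\in\mathbb Q^d$, let $\phi_z(x)=\exp(-\|x-z\|^2)$. A finite signed measure that annihilates every $\phi_z$ has zero convolution with a Gaussian, and so is zero. Hence the $\phi_z$ span a dense subspace of $C_0(\mathbb R^d)$, and the maps $Q\mapsto Q\phi_z$ generate the weak topology on probability laws.

A **probe** is a pair $(g,\epsilon)$, with $\epsilon\in(0,1)$ rational and
$$g=D^{-1/2}(\phi_{z_1}-\gamma_1,\dots,\phi_{z_D}-\gamma_D),\qquad z_i\in\mathbb Q^d,\quad\gamma_i\in\mathbb Q\cap[0,1].$$
Enumerate the probes as $(g^r,\epsilon_r)$, $r\ge1$, with associated constants $\tau_r,k_r$. Define open sets
$$U_r=\{Q:\|Qg^r\|^2<\tau_r\}\ \subseteq\ V_r=\{Q:\|Qg^r\|<\epsilon_r\}.$$
Say that probe $r$ **misses** a set of laws if $V_r$ is disjoint from it. At sample size $n$, compute $\pi_N$ for probe $r$ with $N=\lceil n/2\rceil$, and put
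$$p_{r,n}=\left(64\,\pi_N/\epsilon_r^6\right)^{1/k_r^m}.$$
We will use three properties.

- **(P1)** If $P\notin\mathsf{cl}(\mathcal C)$, then some probe $r$ misses $\mathcal C$ and has $P\in U_r$.
- **(P2)** If $r$ misses $\mathcal L(F)$, then $\mathbb P_M(p_{r,n}\le x)\le x$ for all $n$, all $x\ge0$ and all stationary models $M$ with mechanism $F$.
- **(P3)** If $X$ is weakly mixing and the law of $X(0)$ is in $U_r$, then $p_{r,n}\to0$ in probability.

For (P1), choose $z_1,\dots,z_D$ and a rational $\epsilon\in(0,1)$ so that no $Q\in\mathcal C$ has $\max_i|Q\phi_{z_i}-P\phi_{z_i}|<2\epsilon\sqrt D$. Then choose each $\gamma_i$ at distance less than $\sqrt\tau$ from $P\phi_{z_i}$. Properties (P2) and (P3) follow from Theorem 2.1 and Lemma 2.1(a).

**Theorem 2.2.** *Let $\mathcal H$ be any set of mechanisms with $m$ noise terms. Reject $\mathcal H$ at sample size $n$ if some probe $r\le n$ misses $\mathcal L(\mathcal H)$ and has $p_{r,n}\le\alpha2^{-r}$. Then:*

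*(a) the rejection region is open;*

*(b) in every stationary model with mechanism in $\mathcal H$, the chance of rejection is at most $\alpha$ for every $n$;*

*(c) for every weakly mixing process $X$ such that the law of $X(0)$ is outside $\mathsf{cl}\,\mathcal L(\mathcal H)$, the chance of rejection tends to one.*

*Proof.* For (a), $N\pi_N$ is a finite sum of indicators of closed sets, so $\{\pi_N\le\eta\}$ is open. Part (b) follows from (P2) and a union bound. Part (c) follows from (P1) and (P3). □

Let $C_n$ consist of the mechanisms $F$ for which $\{F\}$ is not rejected. This is a confidence set with coverage at least $1-\alpha$ at every sample size. Whenever $\mathcal H$ is rejected, $C_n$ contains no member of $\mathcal H$.

## 3 Progressiveness and Decidability: From Samples to Trajectories

Fix $m$ and $d$. A **model class** $\Theta$ is a set of pairs $(F,\mu)$, where $F:\mathbb R^m\to\mathbb R^d$ is continuous and $\mu=(\mu_1,\dots,\mu_m)$ is a tuple of laws on $\mathbb R$. It is **rich** if, for each $F$ that occurs in it, the set $\Theta_F=\{\mu:(F,\mu)\in\Theta\}$ satisfies two conditions:

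1. $\Theta_F$ is weakly dense among all $m$-tuples of laws;
2. for any $\mu,\mu'\in\Theta_F$ there is $0<w<1$ such that $(w\mu_j+(1-w)\mu'_j)_{j\le m}\in\Theta_F$.

Requiring the noise to be non-Gaussian, to have densities, or both, gives a rich class. To check the second condition, note that two distinct proper mixtures of $\mu_j$ and $\mu_j'$ have bounded densities with respect to each other, which two distinct Gaussians never do. So at most $m$ weights $w$ fail.

Let $\mathrm{IID}\subseteq\mathrm{TT}\subseteq\mathrm{WM}$ be the sets of stationary models whose mechanism and noise marginals form a pair in $\Theta$, and whose noise processes are, respectively, i.i.d., tail-trivial and weakly mixing.

The following definitions are adapted from Genin and Mayo-Wilson [2020]. A **question** $\mathfrak Q$ is a countable partition of $\Theta$ into **answers**, and $\mathfrak Q(M)$ is the answer that is true in $M$. A **method** is a sequence of measurable maps $\lambda_n:\mathbb R^{nd}\to\mathfrak Q\cup\{?\}$, where $?$ is suspension of judgment. The boundary of each $\lambda_n^{-1}(\mathcal A)$ must have Lebesgue measure zero. Over a given set of models, a method is

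- **consistent** if $\mathbb P_M(\lambda_n=\mathfrak Q(M))\to1$ for all $M$;
- an **$\alpha$-decision procedure** if it is consistent and $\mathbb P_M(\lambda_n\notin\{\mathfrak Q(M),?\})\le\alpha$ for all $M$ and $n$;
- **$\alpha$-progressive** if it is consistent and $\mathbb P_M(\lambda_n=\mathfrak Q(M))-\mathbb P_M(\lambda_{n'}=\mathfrak Q(M))<\alpha$ for all $M$ and $n<n'$.

A question is **decidable**, or **progressively solvable**, if it has a method of the corresponding kind for every $\alpha>0$.

Let $P[\mathcal A]$ be the set of laws of a single observation that arise under the answer $\mathcal A$. Call $\mathfrak Q$ **separated** if
$$P[\mathcal A]\cap\mathsf{cl}\bigcup_{\mathcal B\ne\mathcal A}P[\mathcal B]=\varnothing\quad\text{for every answer }\mathcal A.$$
Call it **stratified** if its answers can be enumerated so that $P[\mathcal A_i]\cap\mathsf{cl}\,P[\mathcal A_j]=\varnothing$ whenever $i>j$. For i.i.d. data with densities, these are the criterion for decidability and the sufficient condition for progressive solvability given in Theorems 3.1 and 3.2 of Genin and Mayo-Wilson [2020].

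Finally, call $\mathfrak Q$ **structural** if the answer containing $(F,\mu)$ depends only on $F$. Serial dependence makes every other question undecidable.

**Lemma 3.1.** *If $\Theta$ is rich and $\mathfrak Q$ is decidable over $\mathrm{TT}$, then $\mathfrak Q$ is structural.*

*Proof.* Suppose that $(F,\mu)$ and $(F,\mu')$ lie in different answers. Choose $w$ so that the mixed tuple $\mu''$ is in $\Theta_F$. After exchanging $\mu$ with $\mu'$ and $w$ with $1-w$ if necessary, $(F,\mu'')$ is outside the answer $\mathcal A$ containing $(F,\mu)$. Let $\lambda$ be a $(w^m/4)$-decision procedure. Choose $n$ at which it outputs $\mathcal A$ with chance at least $3/4$ in the i.i.d. model $(F,\mu)$.

Give each noise term its own independent, stationary, two-state regime. At each step, with probability $\theta>0$, the regime is redrawn with probabilities $(w,1-w)$. Given the regimes, draw the $e_j(t)$ independently, from $\mu_j$ in the first state and from $\mu_j'$ in the second. This model is in $\mathrm{TT}$ and has marginals $\mu''$, so $\mathcal A$ is false in it.

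All regimes are in the first state at times $1,\dots,n$ with probability at least $w^m(1-\theta)^{mn}$, which exceeds $w^m/2$ for small $\theta$. The chance of error is then at least $3w^m/8$, a contradiction. □

**Example 1:** Let $m=d=1$, let $F$ be the identity, and allow every law $\mu$ with a density and with $\mu(0,\infty)\ne1/2$. This class is rich. Is $\mu(0,\infty)$ above or below $1/2$? Over $\mathrm{IID}$, Hoeffding's inequality supplies a decision procedure. By Lemma 3.1, the question is not decidable over $\mathrm{TT}$. □

## 4 Main Result

**Theorem 4.1.** *Let $\Theta$ be a rich model class in which the law of a single observation is always absolutely continuous. For any question $\mathfrak Q$, the following are equivalent.*

*(i) $\mathfrak Q$ is decidable over $\mathrm{WM}$.*

*(ii) $\mathfrak Q$ is decidable over $\mathrm{TT}$.*

*(iii) $\mathfrak Q$ is structural and decidable over $\mathrm{IID}$.*

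*(iv) $\mathfrak Q$ is structural and separated.*

*The implication from (iv) to (i) does not need absolute continuity. The resulting procedures obey their error bound in every stationary model whose mechanism occurs in $\Theta$.*

**Theorem 4.2.** *Let $\Theta$ be rich, and let $\mathfrak Q$ be structural and stratified. Then $\mathfrak Q$ has a consistent method over $\mathrm{WM}$ and is progressively solvable over $\mathrm{TT}$. More precisely, for each $\alpha>0$ there is a method that, in every model in $\mathrm{TT}$, converges almost surely to the true answer and has chance less than $\alpha$ of ever retracting it.*

We give three applications. Say that confidence sets **shrink to the truth** if, for each neighborhood of the true value, the chance that they lie inside it tends to one.

**Corollary 4.1.** *For LiNGAMs with weakly mixing noise, there are confidence sets for $B$ that have coverage at least $1-\alpha$ at every sample size and shrink to the truth. Given that two variables are adjacent, the orientation of their edge is decidable. The graph can be learned consistently, and it can be learned progressively if the noise is tail-trivial. No moments, densities or bounds on coefficients are required.*

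**Corollary 4.2.** *Consider linear models with a known number $\ell$ of confounders and with non-Gaussian, weakly mixing noise. Suppose the columns of $A$ are nonzero and pairwise non-parallel. There are confidence sets for those columns, up to order and scale, that have coverage at least $1-\alpha$ at every sample size and shrink to the truth. If $d=2$, the variables are adjacent, and each confounder has nonzero total effect on both, then orientation is decidable.*

For the third application, fix a network of $m$ hidden sources and $d$ observers, in which observer $i$ receives the sources in a set $J_i$. Private randomness counts as a source. Let $\mathcal C$ be the closure of the set of laws of $(f_i(Z_j:j\in J_i))_{i\le d}$, over all independent $Z_j$ and all measurable real-valued $f_i$. A *stationary classical model with memory* has independent stationary sources $e_j$, and outputs
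$$X_i(t)=f_i\big(e_j(t-s):j\in J_i,\ s\ge0\big).$$

**Corollary 4.3.** *There is a test with level $\alpha$, at every sample size, in every stationary classical model with memory. Its power tends to one against every weakly mixing process whose law at a single time lies outside $\mathcal C$.*

The first two corollaries need a continuity lemma. It adapts the classical finite-difference proof of uniqueness for linear structures [Kagan et al., 1973, Chapter 10].

**Lemma 4.1.** *Let $P$ be the law of $AZ$, where $A$ is $d\times m$ with nonzero, pairwise non-parallel columns, and $Z$ has independent non-Gaussian components. Let $P_n$ be the law of $A_nZ^n$, where $A_n$ is $d\times m$ with columns of unit length, and $Z^n$ has arbitrary independent components. If $P_n\Rightarrow P$ and $A_n\to A'$, then $A'$ has the same columns as $A$, up to order and scale.*

*Proof.* We use three classical facts [Kagan et al., 1973]:

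- A continuous function on an interval whose differences of some fixed order all vanish is a polynomial (Fréchet).
- A characteristic function that equals the exponential of a polynomial near zero is Gaussian (Marcinkiewicz).
- If a sum of two independent variables is Gaussian, then both are (Cramér).

Write $a_j,a_{n,j},a_j'$ for the columns of $A,A_n,A'$, and hats for characteristic functions. On a small ball around zero, $\psi_n=\log|\hat P_n|^2$ converges uniformly to $\psi=\log|\hat P|^2$. There,
$$\psi_n(u)=\sum_j\chi_{n,j}(\langle a_{n,j},u\rangle),\qquad\psi(u)=\sum_j\chi_j(\langle a_j,u\rangle),$$
where $\chi_{n,j}$ and $\chi_j$ are the corresponding functions for $Z^n_j$ and $Z_j$.

Suppose that some column of $A$, say $a_1$, is parallel to no column of $A'$. Choose $h_j\perp a_j'$ for $1\le j\le m$ and $h_j^*\perp a_j$ for $2\le j\le m$, each with inner product 1 with $a_1$. The projection $h_{n,j}$ of $h_j$ onto $a_{n,j}^\perp$ converges to $h_j$.

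Let $\Delta_hf(u)=f(u+h)-f(u)$. For all small $s$ and $u$, we have $\Delta_{sh_{n,1}}\cdots\Delta_{sh_{n,m}}\psi_n(u)=0$, since the $j$th operator kills the $j$th summand. In the limit, $\Delta_{sh_1}\cdots\Delta_{sh_m}\psi(u)=0$. Applying the operators $\Delta_{sh_j^*}$ as well kills every summand of $\psi$ except the first. This leaves $\Delta_s^{2m-1}\chi_1(x)=0$ for all small $s$ and $x$.

So $\chi_1$ is a polynomial near zero. Hence the difference of two independent copies of $Z_1$ is Gaussian, and so is $Z_1$, a contradiction. Each of the $m$ distinct directions of $A$ therefore occurs among the $m$ columns of $A'$. □

*Proof of Corollary 4.1.* We first show that if laws of acyclic linear models with coefficients $B_n$ and arbitrary independent noise converge to the law of a LiNGAM with coefficients $B$, then $B_n\to B$.

From any subsequence, pass to a further one along which the causal order is constant and $(I-B_n)^{-1}$, with its columns normalized, converges to some $A'$. By Lemma 4.1, there is a permutation $\sigma$ such that column $i$ of $A'$ is a nonzero multiple of column $\sigma(i)$ of $A=(I-B)^{-1}$. The matrix $A'$ is invertible and is triangular in the constant order, so its diagonal has no zeros. Thus $A_{i,\sigma(i)}\ne0$, and $\sigma(i)$ is $i$ or an ancestor of $i$. Acyclicity forces $\sigma$ to be the identity. Dividing each column by its diagonal entry gives $(I-B_n)^{-1}\to A$, as required.

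Now fix $\delta>0$, and let $\mathcal H$ consist of the acyclic linear mechanisms whose coefficients are at distance at least $\delta$ from the true $B$. Then $P_M\notin\mathsf{cl}\,\mathcal L(\mathcal H)$. By Theorem 2.2, the acyclic linear mechanisms in $C_n$ give the required confidence sets.

The convergence just proved also shows that an edge present in a LiNGAM is present in all LiNGAMs with sufficiently close laws. So the orientation question is separated. The graph question is stratified when graphs are listed in order of their number of edges. Apply Theorems 4.1 and 4.2. □

*Proof of Corollary 4.2.* Let $\mathcal H$ consist of the linear mechanisms with $m=d+\ell$ nonzero columns whose normalized matrices are at distance at least $\delta$ from that of $A$, under every reordering and change of signs. By compactness and Lemma 4.1, $P_M\notin\mathsf{cl}\,\mathcal L(\mathcal H)$. The confidence sets follow as before.

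Let $d=2$. Under the stated assumptions, $A$ has a column parallel to $(1,0)$ exactly when $2\to1$, and one parallel to $(0,1)$ exactly when $1\to2$. By Lemma 4.1 the question is separated, and Theorem 4.1 applies. □

*Proof of Corollary 4.3.* Replace $e_j(t)$ by the history $(e_j(t-s))_{s\ge0}$. The history processes are independent and stationary. So a classical model with memory is a stationary model whose mechanism lies in the set $\mathcal H$ of mechanisms that respect the network. Since $\mathsf{cl}\,\mathcal L(\mathcal H)\subseteq\mathcal C$, Theorem 2.2 applies. □

We turn to the two theorems. Two observations serve for both.

First, say that a probe **excludes** an answer $\mathcal A$ if it misses $P[\mathcal A]$. Suppose that $\mathfrak Q$ is structural and $F$ occurs in $\mathcal A$. Since $\Theta_F$ is dense and $F$ is continuous, $\mathcal L(F)\subseteq\mathsf{cl}\,P[\mathcal A]$. As $V_r$ is open,
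$$\text{a probe that excludes the true answer misses }\mathcal L(F)\text{ for the true mechanism }F.\tag{3}$$

Second, each $\lambda_n$ constructed below is determined by the signs of finitely many real analytic functions on $\mathbb R^{nd}$. The boundaries of its regions lie in the zero sets of those functions that are not identically zero. They therefore have Lebesgue measure zero, as required of a method.

*Proof of Theorem 4.1.* That (i) implies (ii) is immediate. That (ii) implies (iii) follows from Lemma 3.1.

That (iii) implies (iv) is known from the i.i.d. theory, and we recall the argument. Let $\lambda$ be a $\frac13$-decision procedure over $\mathrm{IID}$, and let $P\in P[\mathcal A]$. Choose $n$ with $P^n(\lambda_n=\mathcal A)>1/2$. The boundary of this event is $P^n$-null. If $Q_i\Rightarrow P$, then eventually $Q_i^n(\lambda_n=\mathcal A)>1/3$, so $Q_i$ cannot arise under another answer.

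Assume (iv). Say that a probe *indicates* $\mathcal A$ if $\mathcal A$ is the only answer it does not exclude. At sample size $n$, consider the probes $r\le n$ that indicate some answer, and take the first that minimizes $2^rp_{r,n}$. If the minimum is at most $\alpha$, output the answer indicated. Otherwise, or if there is no such probe, output $?$.

Let $M$ be any stationary model whose mechanism occurs in $\Theta$. Let $q_n$ be the minimum of $2^rp_{r,n}$ over the probes $r\le n$ that indicate a false answer, with $\min\varnothing=\infty$. All such probes exclude the true answer. By (3) and (P2),
$$\mathbb P_M(q_n\le x)\le\sum_r2^{-r}x=x\qquad\text{for all }n\text{ and }x>0.$$
An error requires $q_n\le\alpha$, so its chance is at most $\alpha$.

Now let $M\in\mathrm{WM}$. By separation and (P1), some probe $r$ excludes all false answers and has $P_M\in U_r$. It indicates the true answer. For $0<x\le\alpha$ and $n\ge r$, the method is correct whenever $2^rp_{r,n}\le x<q_n$. By (P3),
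$$\liminf_n\mathbb P_M(\lambda_n=\mathfrak Q(M))\ge1-x.$$
Since $x$ is arbitrary, the method is consistent. □

*Proof of Theorem 4.2.* Both of our methods discard certain answers at each sample size. They output the first answer not discarded, or $?$ if none is left. By stratification and (P1), each of the finitely many answers preceding the true one is excluded by a probe $r$ with $P_M\in U_r$. Call such a probe a *witness* against that answer.

*Consistency over* $\mathrm{WM}$. At sample size $n$, discard an answer if it is excluded by a probe $r\le n$ with
$$p_{r,n}\le2^{-r}\quad\text{and}\quad\Big\|\frac1n\sum_{t=1}^ng^r(X(t))\Big\|<\epsilon_r/2.\tag{4}$$
A witness satisfies (4) with chance tending to one. This follows from (P3), the ergodic theorem and the inequality $\sqrt{\tau_r}<\epsilon_r/2$.

If $r$ excludes the true answer, then (4) has chance at most $2^{-r}$, by (3) and (P2). That chance also tends to zero, since $\|P_Mg^r\|\ge\epsilon_r$. By dominated convergence of the sum over $r$, the chance of discarding the true answer tends to zero.

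*Progressiveness over* $\mathrm{TT}$. We need a consequence of the maximal ergodic theorem [Walters, 1982]. That theorem says that if $(Y_t)$ is stationary and integrable, and $G$ is the event that some sum $Y_0+\dots+Y_l$ is positive, then $\mathbb E[Y_01_G]\ge0$. Apply it to $Y_t=\gamma-I_t$, where $(I_t)$ is a stationary sequence of zeros and ones and $\gamma>0$. This gives
$$\mathbb P\big(I_0=1,\text{ and the average of }I_0,\dots,I_l\text{ is below }\gamma\text{ for some }l\big)\le\gamma.\tag{5}$$

For $r,s\ge1$, let $\delta_{rs}=\alpha2^{-r-s-2}$, so that $\sum_{r,s}\delta_{rs}=\alpha/4$. Choose $N=N_{rs}\ge s$ so large that
$$\big(64N^{-1/2}/\epsilon_r^6\big)^{1/k_r^m}\le\delta_{rs}.$$
Let $I_t^{rs}$ indicate that $\pi_N\le N^{-1/2}$, when $\pi_N$ is computed for probe $r$ from $X(t+1),\dots,X(t+2N-1)$. Call $(r,s)$ *active* at sample size $n$ if all of the following hold:

- $n\ge\max(r,2N-1)$;
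- $I_0^{rs}=1$;
- the average of $I_t^{rs}$ over $0\le t\le n-2N+1$ is at least $2\delta_{rs}$.

For each $n$, only finitely many pairs meet the first condition. Discard an answer if it is excluded by the probe of an active pair.

Call $(r,s)$ *misleading* if $r$ excludes the true answer. For such a pair, $\mathbb EI_0^{rs}\le\delta_{rs}$, by (3) and Theorem 2.1. So the chance that a misleading pair is ever active is at most $\alpha/4$. By (5), the chance that some pair becomes active and later ceases to be active is at most $\alpha/2$. Outside these two events, the set of discarded answers only grows and never contains the true answer. The true answer, once output, is then output forever. The chance of retracting it is thus at most $3\alpha/4<\alpha$.

It remains to prove almost sure convergence. By the Borel–Cantelli lemma, almost surely only finitely many misleading pairs have $I_0^{rs}=1$. For each of them, the average of the $I_t^{rs}$ converges almost surely to $\mathbb EI_0^{rs}<2\delta_{rs}$. So from some time on, the true answer is not discarded.

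Finally, let $r$ be a witness. By (5), the pair $(r,s)$ is active from some time on with probability at least $\mathbb EI_0^{rs}-2\delta_{rs}$. By Lemma 2.1(b), this tends to one as $s\to\infty$. So almost surely every answer preceding the true one is discarded from some time on. □

Two examples show that the hypotheses cannot simply be removed. The first, in the spirit of the rotation example of Ryabko [2017], shows that ergodicity cannot replace weak mixing.

**Example 2:** Let $z$ be uniform on $\mathbb Z_6$, and let $a(t)=t\bmod2$ and $b(t)=t\bmod3$. Let $\zeta_1,\zeta_2$ be i.i.d. standard Gaussian sequences, independent of each other and of $z$. Put
$$e_1(t)=a(t+z)+\zeta_1(t),\qquad e_2(t)=b(t+z)+\zeta_2(t).$$
These processes are independent, by the Chinese remainder theorem, and jointly ergodic. Their marginals are smooth and non-Gaussian. Let $M$ be the LiNGAM $X_1=e_1$, $X_2=X_1+e_2$.

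Now let $z_1(t),z_2(t)$ be independent stationary clocks on $\mathbb Z_6$, independent of the $\zeta_i$. Each advances by one at every step, except that with probability $\theta>0$ it is redrawn uniformly. Put
$$e_1'(t)=\tfrac12(a-b)(z_1(t))+\tfrac12(\zeta_1-\zeta_2)(t),\qquad e_2'(t)=(a+b)(z_2(t))+(\zeta_1+\zeta_2)(t).$$
These processes are independent and tail-trivial, with non-Gaussian marginals. Let $M'$ be the reversed LiNGAM $X_2=e_2'$, $X_1=X_2/2+e_1'$.

With probability at least $(1-\theta)^{2n}/6$, the clocks agree at time 1 and are not redrawn by time $n$. Given that event, the sample has exactly its law under $M$. Fix $\alpha<1/6$. Taking $n$ large and then $\theta$ small, any method that is consistent at $M$ errs with chance greater than $\alpha$ at some $M'$. So no $\alpha$-decision procedure for orientation covers both $M$ and the tail-trivial LiNGAMs. □

The second example shows that Theorem 2.2 fails without a bound on the number of noise terms.

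**Example 3:** Let $P^*$ be the law under which $X_1$ is standard Gaussian and $X_2=1$. It belongs to the open set $O$ of laws with $|\mathbb E\exp(iX_1)|^2<1/2$ and $\mathbb P(X_2>1/2)>3/4$. For an odd prime $q$ and a multiple $m$ of $q$, define a mechanism $F_{q,m}$ on $\mathbb Z_q^m$ by
$$X_1=\frac{\sum_j(q\,1\{e_j=0\}-1)}{\sqrt{m(q-1)}},\qquad X_2=1\Big\{\Big(\sum_je_j\Big)\bmod q<q/2\Big\}.$$

Consider any independent noise, and let $\rho_j=\mathbb P(e_j=0)$. Since $|\mathbb E\exp(iX_1)|^2\ge1-\operatorname{Var}X_1$, the first condition defining $O$ forces $\sum_j\rho_j(1-\rho_j)\ge m/(3q)$. Every nontrivial character $\chi$ of $\mathbb Z_q$ satisfies
$$|\mathbb E\chi(e_j)|^2\le1-2\rho_j(1-\rho_j)\big(1-\cos(2\pi/q)\big).$$
So, uniformly over noise meeting that condition, $\sum_je_j$ approaches the uniform law on $\mathbb Z_q$ as $m\to\infty$. Then $\mathbb P(X_2=1)\to(q+1)/(2q)\le2/3$. Hence $\mathcal L(F_{q,m})$ is disjoint from $O$ for all $m$ beyond some $m(q)$. If $\mathcal H$ is the set of these mechanisms, then $P^*\notin\mathsf{cl}\,\mathcal L(\mathcal H)$.

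Now take $e_j(t)=z_j+t$, with the $z_j$ independent and uniform. Since $q$ divides $m$, the value of $X_2(t)$ is constant in time, and it is 1 with probability above $1/2$. For $n\le q$, the variables $X_1(1),\dots,X_1(n)$ have unit variances and covariances $-1/(q-1)$. By the central limit theorem, they converge to independent standard Gaussians as $m\to\infty$ and then $q\to\infty$. So any open rejection region with probability above $0.9$ under i.i.d. sampling from $P^*$ has probability above $0.4$ in some stationary model with mechanism in $\mathcal H$. □

## 5 Conclusions and Future Research

For questions about the equations of a causal model, independence *between* noise terms can do the work usually assigned to independence *between* observations. In a rich model class with densities, every such question that is decidable from i.i.d. data is decidable from one weakly mixing trajectory, and no other question is.

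Three problems remain open. First, the exponent $1/k^m$ in Theorem 2.1 makes the present methods impractical. Is there a bound polynomial in $1/\epsilon$ and $1/\alpha$ for confounded linear mechanisms? Second, we proved progressive solvability only for tail-trivial noise. Does weak mixing suffice? Third, Example 3 uses a highly nonlinear mechanism. Does Theorem 2.2 hold for linear mechanisms with no bound on the number of confounders?
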